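# The Memory Cost of Reliable Sampling from Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A very large synthetic dataset is conveniently generated one point at a time, with each point written out and forgotten. We determine how much such a sampler must remember if its output is to be indistinguishable from a noisy Gaussian process (GP) sample. Under two mild conditions the answer is asymptotically the information gain, $\frac12\log\det(I+\sigma_\xi^{-2}K)$, with leading constant one. Any fixed fraction less drives the total variation distance to one, and any fixed fraction more allows it to vanish. We give a random Fourier feature sampler within a factor $O(\log^2 n)$ of this limit. For Matérn kernels in dimension $d\ge2$, we show that the best ordering of the inputs lowers the cost from $\Theta(n^{d/(2\nu+d)})$ to $\Theta(n^{(d-1)/(2\nu+d)})$.

## 1 Introduction

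### 1.1 Motivation

Stephenson, Allison and Pyzer-Knapp [1] propose benchmarking approximate GP methods on synthetic data that are provably close, in total variation (TV), to an exact draw. Their samplers, based on random Fourier features (RFF) and contour integral quadrature (CIQ), use $O(n)$ and $O(n\log n)$ space. They also observe that RFF can run in $O(1)$ memory, by regenerating the features from seeds and writing each point to disk.

Their guarantee, however, is proved for independent features, which a short seed does not supply. This leaves open how little memory is compatible with the guarantee. We answer this for all samplers, however much computation they use.

### 1.2 Sampling with limited memory

Let $f$ be a centred GP on $\mathbb R^d$ with bounded continuous kernel $k$. Let $P_0$ be the law of the dataset $(x_i,y_i)_{i\le n}$, where the $x_i$ are i.i.d. from $\mathbb P_X$ and $y_i=f(x_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\sigma_\xi^2)$. Write $X$ for the inputs and $K$ for their kernel matrix.

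**Definition (Streaming sampler).** A sampler with $M$ states starts in a random state. At step $i$ it draws $(x_i,y_i)$ and its next state from a joint distribution depending only on $i$ and its current state. Its *memory* is $\log M$ nats, or $\log_2M$ bits, and its output law is denoted $P_1$. We write $S_n(\epsilon)$ for the least memory, in nats, achieving $\mathrm{TV}(P_0,P_1)\le\epsilon$.

The sampler cannot reread its output. Fresh randomness, real arithmetic within a step and fixed read-only tables are all free. This is a continuous version of the model of [2]. In the terminology of [1], $\mathrm{TV}\le\epsilon$ means $\epsilon/2$-indistinguishable.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $k$ on $L^2(\mathbb P_X)$. The information gain and its population version are
$$\gamma_n=\tfrac12\log\det(I+\sigma_\xi^{-2}K),\qquad \Gamma_n=\tfrac12\sum_j\log(1+n\lambda_j/\sigma_\xi^2).$$

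### 1.3 Outline

Section 2 bounds the memory needed to generate two correlated Gaussian vectors. Section 3 uses this to obtain our main result, $S_n(\epsilon)\sim\Gamma_n$, and evaluates it for standard kernels. Section 4 gives an explicit sampler, and section 5 treats reordering. Proofs are in the appendices.

## 2 Common information

Given the sampler's state at the midpoint, the two halves of its output are independent. Thus $P_1$ is a mixture of $M$ product distributions.

Approximation by such mixtures was introduced by Wyner [3]. For many i.i.d. copies of a Gaussian pair with canonical correlations $\rho_j$, Wyner's common information per copy is $\sum_j\operatorname{artanh}\rho_j$ [4, 5]. Yu and Tan proved an exponential strong converse in TV for i.i.d. sources on finite alphabets [6], and conjectured one for infinite alphabets [7]. Exact generation of Gaussian pairs is studied in [8].

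We have only one copy of our pair, and its correlations range from nearly zero to nearly one. We therefore need a bound that is uniform in the correlations.

**Lemma 1.** *Let $P$ be the law of a nondegenerate jointly Gaussian pair of vectors with canonical correlations $\rho_1\ge\rho_2\ge\dots$, padded with zeros. Put $C_r=\sum_{j\le r}\operatorname{artanh}\rho_j$. If $Q$ is a mixture of $M$ product distributions and $\Delta=C_r-\log M>0$, then*
$$\mathrm{TV}(P,Q)\ge1-2\exp\left(-\tfrac1{16}\min\{\Delta,\Delta^2/r\}\right).$$

Taking the $\rho_j$ equal gives the Gaussian case of the conjecture in [7]. The proof uses the sharp Young inequality. Functional inequalities of this family were used for other strong converses in [9].

## 3 Information gain

The information gain is familiar from bounds on prediction error and regret [10, 11]. To identify it with memory we make two assumptions. The kernel may vary with $n$, provided $\sup_xk(x,x)/\sigma_\xi^2$ stays bounded.

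* **(A1)** For each $\eta>0$, the expected number of sets of diameter at most $\eta$ needed to cover $x_1,\dots,x_n$ is $o(\Gamma_n)$. Distance here is $\sigma_\xi^{-1}\big(\mathbb E(f(x)-f(x'))^2\big)^{1/2}$.
* **(A2)** $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\frac{n}{\sigma_\xi^2\Gamma_n}\sum_{j>L\Gamma_n}\lambda_j=0$.

Note that (A1) implies $\Gamma_n\to\infty$. Some assumption is necessary: at extremely short lengthscales the responses are almost independent and need no memory, although $\Gamma_n$ is of order $n$.

**Lemma 2.** *Assume (A1) and (A2), and let $r=\lceil\Gamma_n^{3/2}\rceil$. Then $\gamma_n/\Gamma_n\to1$ in probability. Moreover, the canonical correlations between the two halves of $y$, given $X$, satisfy $C_r\ge(1-o_P(1))\Gamma_n$.*

For the upper bound we use the soft-covering argument of [3, 12, 13], which needs neither assumption.

**Lemma 3.** *For every $v>0$ there are functions $f_1,\dots,f_M$ with*
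$$\log M\le\Gamma_n+2\sqrt{v\Gamma_n}+3v+1$$
*such that replacing $f$ by a uniformly chosen $f_w$ changes the law of the dataset by at most $2e^{-v}$ in TV.*

The corresponding sampler remembers only $w$. Combining the three lemmas gives our main result.

**Theorem 4.** *Assume (A1) and (A2), and fix $\delta\in(0,1)$.*

1. *Every sequence of samplers with memory at most $(1-\delta)\Gamma_n$ has $\mathrm{TV}(P_0,P_1)\to1$.*
2. *For large $n$, some sampler with memory at most $(1+\delta)\Gamma_n$ has $\mathrm{TV}(P_0,P_1)\le2e^{-\delta^2\Gamma_n/50}$.*

*In particular, $S_n(\epsilon)=(1+o(1))\Gamma_n$ for every fixed $\epsilon\in(0,1)$.*

The lower bound also holds if the sampler is given all of $X$ in advance and may reread it freely. It likewise bounds the communication between two processors with independent randomness that each generate half of the data.

### 3.1 Standard kernels

**Corollary 5.** *Fix $d$, the kernel-scale $\sigma_f^2$, the noise variance $\sigma_\xi^2$ and $\epsilon\in(0,1)$.*

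1. *Take the RBF kernel $\sigma_f^2e^{-\|x-x'\|^2/2l^2}$ and $x\sim\mathcal N(0,I_d/d)$, as in [1]. If $l=l_n$ is bounded and $nl^d\to\infty$, then*
$$S_n(\epsilon)\sim\frac{(\log(nl^d))^{d+1}}{2\,(d+1)!\,\big(\operatorname{arcosh}(1+dl^2/2)\big)^d}.$$
2. *For a fixed Matérn-$\nu$ kernel and uniform inputs on $[0,1]^d$, we have $S_n(\epsilon)\sim\Gamma_n=\Theta(n^{d/(2\nu+d)})$.*

A constant number of $O(\log n)$-bit words is therefore insufficient even for a fixed RBF kernel in one dimension. Since $nl^d$ may grow arbitrarily slowly, no bound of $o(n)$ bits holds uniformly over lengthscales.

The mutual information between the halves would give a simpler lower bound, but a weaker one. In the Matérn case it is asymptotically $(2^{2\nu/(2\nu+d)}-1)\Gamma_n$, a fraction of the true cost that vanishes as $d$ grows.

## 4 Random Fourier Features with a finite seed

Lemma 3 uses an enormous table of functions. To avoid it, we give a seeding rule for the low-memory algorithm of [1]. Recall that RFF [14] outputs $z(x)^Tw+\xi$, where
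$$z(x)=\sigma_f\sqrt{2/D}\,\big(\cos\omega_j^Tx,\ \sin\omega_j^Tx\big)_{j\le D/2}.$$
We build $w$ as a geometrically weighted sum of vectors with limited independence. This construction comes from Kane's generator for polynomial threshold functions [15]. Here we show that it fools every test, with the amount of independence set by $\Gamma_n$.

> **Algorithm 1: Seeded RFF sampling.** Identify $\mathbb F_{2^b}$ with the midpoints of $2^b$ equal subintervals of $[0,1]$, and label the features by distinct field elements. Let $\Phi$ be the standard normal distribution function.
>
> 1. Store $d+1$ random affine maps on $\mathbb F_{2^b}$. Their values at $j$ determine $\omega_j$ by inverse transform sampling.
> 2. Store $L$ independent uniformly random polynomials $p_1,\dots,p_L$ of degree less than $q$. These determine
> $$w_j=\tfrac14\sum_{s=1}^L(16/17)^{s/2}\,\Phi^{-1}(p_s(j)).$$
> 3. For each $i$, draw $x_i$ and $\xi_i$ afresh. Accumulate $y_i=z(x_i)^Tw+\xi_i$ one feature at a time, and write out $(x_i,y_i)$.

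**Theorem 6.** *Fix an RBF or Matérn kernel, an input law with finite second moment, and $\epsilon\in(0,1)$. There are $D=O(n^2)$, $q=O(\Gamma_n)$ and $L,b=O(\log n)$ for which Algorithm 1 has $\mathrm{TV}(P_0,P_1)\le\epsilon$ for all large $n$. It runs in polynomial time and stores $O(\Gamma_n\log^2n)$ bits.*

## 5 Reordering the inputs

A sampler might save memory by finishing one region of space before starting another. We now allow any *ordering rule* that permutes the inputs using $X$ and independent randomness. The target $P_0$ becomes the law of the reordered dataset.

**Theorem 7.** *Fix a Matérn-$\nu$ kernel with $\nu>0$, and take uniform inputs on $[0,1]^d$ with $d\ge2$. There are constants $c,C>0$ such that:*

1. *Under every ordering rule, memory at most $c\,n^{(d-1)/(2\nu+d)}$ forces $\mathrm{TV}(P_0,P_1)\to1$.*
2. *If the inputs are ordered in slabs along one axis, memory $C\,n^{(d-1)/(2\nu+d)}$ suffices for $\mathrm{TV}(P_0,P_1)\to0$.*

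The data resolve $f$ down to the scale $h=n^{-1/(2\nu+d)}$. In random order the sampler pays for all $h^{-d}$ cells of that size. In the best order it pays for one cross-section of $h^{-(d-1)}$ cells. This resembles the role of separators in nested dissection [16], but needs no Markov property.

## 6 Discussion and conclusion

The information gain measures what a dataset reveals about $f$. We have shown that, to first order, it is also what any sampler must remember in order to produce that dataset. For fixed standard kernels the linear space bounds of [1] can thus be reduced substantially, but not to $O(1)$ while keeping the TV guarantee.

Our lower bounds concern the optimal test, as in [1]. They do not rule out a short cryptographic seed fooling all efficient tests. Appendix E summarises the bounds and Appendix F lists open questions.

## A Common information

Throughout the appendices we rescale $y$ so that $\sigma_\xi=1$.

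### A.1 Proof of Lemma 1

We use the sharp Young inequality [17]. For nonnegative $F,G,H$ on $\mathbb R^r$ and exponents $p_i>1$ with $\sum_{i=1}^3 1/p_i=2$,
$$\iint F(a)G(b)H(a-b)\,da\,db\le(c_{p_1}c_{p_2}c_{p_3})^r\|F\|_{p_1}\|G\|_{p_2}\|H\|_{p_3},$$
where $c_p^2=p^{1/p}/p'^{1/p'}$ and $p'$ is the conjugate exponent.

Take $1/p_1=1/p_2=1-\alpha$ and $1/p_3=2\alpha$, with $0<\alpha\le\frac14$. Then
$$c_{p_1}c_{p_2}c_{p_3}=2^{-\alpha}\frac{(1-2\alpha)^{(1-2\alpha)/2}}{(1-\alpha)^{1-\alpha}}
=2^{-\alpha}\exp\Big(\sum_{j\ge2}\frac{2^{j-1}-1}{j(j-1)}\alpha^j\Big)\le2^{-\alpha}e^{\alpha^2}.$$
Hence any three sub-probability densities $q,q',g$ satisfy
$$\iint\big(q(a)q'(b)\big)^{1-\alpha}\big(2^rg(a-b)^2\big)^\alpha\,da\,db\le e^{r\alpha^2}.\tag{1}$$

Map the two Gaussian vectors to their first $r$ standardised canonical variates $A,B\in\mathbb R^r$. This preserves the form of $Q$ and cannot increase TV. (If there are fewer than $r$ variates, decreasing $r$ only strengthens the claim.)

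Under $P$, let $p$ be the density of $(A,B)$ and $g$ that of $A-B$. The variables
$$U_j=\frac{A_j+B_j}{\sqrt{2(1+\rho_j)}},\qquad V_j=\frac{A_j-B_j}{\sqrt{2(1-\rho_j)}}$$
are independent standard normals. Substituting the Gaussian densities gives
$$\frac{2^rg(A-B)^2}{p(A,B)}=e^{C_r+J},\qquad J=\tfrac12\sum_{j\le r}(U_j^2-V_j^2).$$
Let $E=\{J\ge-\Delta/2\}$. Since $\mathbb Ee^{-\alpha J}=(1-\alpha^2)^{-r/2}\le e^{r\alpha^2}$, we have $P(E^c)\le e^{-\alpha\Delta/2+r\alpha^2}$.

The absolutely continuous part of $Q$ has density $q=\sum_w\pi_wq_w(a)q'_w(b)$, where the $\pi_w$ are the mixture weights and $q_w,q_w'$ are sub-probability densities. Pointwise,
$$\min(p,q)\le\sum_w\min(p,\pi_wq_wq_w')\le\sum_wp^\alpha(\pi_wq_wq'_w)^{1-\alpha}.$$
On $E$ we have $p\le2^rg^2e^{-C_r+\Delta/2}$. Using (1) and $\sum_w\pi_w^{1-\alpha}\le M^\alpha$,
$$\int_E\min(p,q)\le M^\alpha e^{-\alpha(C_r-\Delta/2)}e^{r\alpha^2}=e^{-\alpha\Delta/2+r\alpha^2}.$$
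Thus $1-\mathrm{TV}\le2e^{-\alpha\Delta/2+r\alpha^2}$. Choose $\alpha=\frac14\min\{1,\Delta/r\}$. ∎

### A.2 From samplers to mixtures

**Lemma 8.** *Let $\mathcal G_n$ be a set of input sequences with $P_0(\mathcal G_n)\to1$. Suppose that for every $X\in\mathcal G_n$ the two halves of $y$ have $C_r-\log M\ge\Delta_n$, where $\min\{\Delta_n,\Delta_n^2/r\}\to\infty$. Then $\mathrm{TV}(P_0,P_1)\to1$ for all samplers with $M$ states.*

*Proof.* Given the midpoint state, the two halves of the dataset are independent. They remain independent after conditioning each half on its own inputs. So $P_1(\cdot\mid X)$ is a mixture of $M$ products.

By Lemma 1, the two conditional laws have overlap $1-\mathrm{TV}\le\zeta_n$ on $\mathcal G_n$, where $\zeta_n\to0$. Let $p_0,p_1$ be the densities of the two laws of $X$ with respect to a common dominating measure. Then
$$1-\mathrm{TV}(P_0,P_1)\le P_0(\mathcal G_n^c)+\zeta_n\int\max(p_0,p_1)\le P_0(\mathcal G_n^c)+2\zeta_n.\qquad∎$$

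## B Information gain

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$, with $\phi(x)\in\ell^2$ and $\|\phi(x)\|^2\le B$. The operator $\Sigma=\mathbb E\,\phi\phi^T$ has eigenvalues $\lambda_j$.

By the Cauchy–Binet and Andréief identities, a principal $j\times j$ minor of $K$ has mean $j!\,e_j(\lambda)$, where $e_j$ is the elementary symmetric polynomial. Expanding $\det(I+K)$ in principal minors gives
$$\mathbb Ee^{2\gamma_n}=\sum_j\binom nj j!\,e_j(\lambda)\le\sum_jn^je_j(\lambda)=e^{2\Gamma_n}.\tag{2}$$
In particular, $\mathbb E\gamma_n\le\Gamma_n$ and $\mathbb E(\gamma_n-\Gamma_n)_+\le\frac12$.

### B.1 Proof of Lemma 2

Write $\Gamma=\Gamma_n$.

**Step 1: concentration of the information gain.** Fix $m\le n$. Put
$$T_t=\sum_{i\le t}\phi(x_i)\phi(x_i)^T,\qquad v_t=\phi(x_t)^T(I+T_{t-1})^{-1}\phi(x_t).$$
Then $v_t\le B$ is the posterior variance of $f(x_t)$ given the earlier data, and $2\gamma_m=\sum_{t\le m}\log(1+v_t)$. Operator convexity of the inverse gives the Opper–Vivarelli bound [18], $\mathbb Ev_t\ge\operatorname{Tr}\Sigma(I+(t-1)\Sigma)^{-1}$. Hence
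$$\sum_{t\le m}\mathbb Ev_t\ge\int_0^m\operatorname{Tr}\Sigma(I+s\Sigma)^{-1}ds=2\Gamma_m.$$

Fix $\eta\in(0,1)$ and partition the inputs into the least possible number $N_\eta$ of sets of diameter at most $\eta$. Suppose $x_t$ has at least $\lceil\eta^{-2}\rceil$ predecessors in its set. Predicting $f(x_t)$ by their average response shows that $v_t\le2\eta^2$, so $\log(1+v_t)\ge(1-\eta^2)v_t$. There are at most $\lceil\eta^{-2}\rceil N_\eta$ other indices. Therefore
$$2\,\mathbb E\gamma_m\ge2(1-\eta^2)\Gamma_m-B\lceil\eta^{-2}\rceil\,\mathbb EN_\eta.$$
Apply (A1), let $\eta\to0$ and use (2). Uniformly in $m\le n$, we obtain
$$\mathbb E|\gamma_m-\Gamma_m|=o(\Gamma).\tag{3}$$

This proves the first claim. For the second we may take $n=2m$, since discarding a point cannot increase any canonical correlation and $\Gamma_{n-1}\ge(1-1/n)\Gamma_n$.

**Step 2: the canonical correlations.** Let $T',T''$ be the sums of $\phi\phi^T$ over the two halves, and let $\gamma',\gamma''$ be their information gains. Define
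$$R'=T'(I+T')^{-1},\qquad R''=T''(I+T'')^{-1},\qquad R=m\Sigma(I+m\Sigma)^{-1}.$$

On $\{0\prec H\preceq I\}$ the function $-\log\det H$ is 1-strongly convex in Frobenius norm. Indeed, its second derivative in direction $E$ is $\|H^{-1/2}EH^{-1/2}\|_F^2\ge\|E\|_F^2$. Expanding about $(I+T')^{-1}$ and evaluating at $(I+m\Sigma)^{-1}$ gives
$$\tfrac12\|R'-R\|_F^2\le2\Gamma_m-2\gamma'+\operatorname{Tr}\big[(I+m\Sigma)^{-1}(T'-m\Sigma)\big].$$
This extends to $\ell^2$ by truncation, since every term is continuous in trace norm. The last term has mean zero. So (3) gives $\mathbb E\|R'-R\|_F^2=o(\Gamma)$, and the same holds for $R''$.

Let $F'$ have the first-half features as its rows, and put $V'=(I+F'F'^T)^{-1/2}F'$, so that $V'^TV'=R'$. Define $V''$ likewise. The $\rho_j$ are the singular values of $V'V''^T$. Consequently the $\rho_j^2$ are the eigenvalues of $R'^{1/2}R''R'^{1/2}$, and
$$\sum_j\rho_j\le\|V'\|_F\|V''\|_F\le\tfrac12\operatorname{Tr}(R'+R'')\le\gamma'+\gamma''.\tag{4}$$

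The eigenvalues of $R$ are $\bar\rho_j=m\lambda_j/(1+m\lambda_j)$. All three operators are contractions, so the Hoffman–Wielandt inequality gives
$$\sum_j|\rho_j-\bar\rho_j|^4\le\sum_j(\rho_j^2-\bar\rho_j^2)^2\le\big(\|R''-R'\|_F+\|R'^2-R^2\|_F\big)^2=o_P(\Gamma).\tag{5}$$

**Step 3: summation.** We split
$$\operatorname{artanh}\rho=-\tfrac12\log(1-\rho^2)+\log(1+\rho).$$
Summed over all $j$, the first term is the mutual information between the halves given $X$. By (3) this equals
$$\gamma'+\gamma''-\gamma_n=2\Gamma_m-\Gamma+o_P(\Gamma).$$
With probability tending to one, (4) gives $\sum_j\rho_j\le3\Gamma$, and hence $\rho_j\le3\Gamma^{-1/2}$ for $j>r$. These indices then contribute at most $\sum_{j>r}\rho_j^2\le9\sqrt\Gamma$.

For the second term, observe that
$$\sum_j\log(1+\bar\rho_j)=\sum_j\log\frac{1+2m\lambda_j}{1+m\lambda_j}=2\Gamma-2\Gamma_m.$$
For fixed $L$, Hölder's inequality and (5) give $\sum_{j\le L\Gamma}|\rho_j-\bar\rho_j|=o_P(\Gamma)$. Since $r\ge L\Gamma$ eventually,
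$$\sum_{j\le r}\log(1+\rho_j)\ge2\Gamma-2\Gamma_m-m\sum_{j>L\Gamma}\lambda_j-o_P(\Gamma).$$
Adding the two contributions cancels $\Gamma_m$. Letting $L\to\infty$ and using (A2) gives $C_r\ge\Gamma-o_P(\Gamma)$. ∎

### B.2 Proof of Lemma 3

Let $\iota=\log\big(p(y\mid f,X)/p(y\mid X)\big)$, and draw $f_1,\dots,f_M$ independently from the GP. The resulting dataset has density $M^{-1}\sum_we^{\iota(f_w)}$ relative to $P_0$.

Split each summand according to whether $\iota\le H$. At each fixed dataset, the average of the lower parts has variance at most $e^H/M$. The upper parts have total expected mass $\Pr(\iota>H)$, computed under the true joint law of $f$ and the data. Thus
$$\mathbb E\,\mathrm{TV}\le\Pr(\iota>H)+\tfrac12\sqrt{e^H/M}.$$

Given $X$, diagonalise $K$, with eigenvalues $\kappa_j$. Then $\iota=\gamma_n+\frac12\sum_j\tau_j(U_j^2-V_j^2)$, where $\tau_j^2=\kappa_j/(1+\kappa_j)$ and the $U_j,V_j$ are independent standard normals. For $s\in[0,1]$,
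$$\mathbb E[e^{s\iota}\mid X]=e^{s\gamma_n}\prod_j(1-s^2\tau_j^2)^{-1/2}\le e^{(s+s^2)\gamma_n}.$$
By (2) and Jensen's inequality, $\mathbb Ee^{s\iota}\le e^{(s+s^2)\Gamma_n}$.

Taking $H=(\sqrt{\Gamma_n}+\sqrt v)^2$ and $s=\min\{1,\sqrt{v/\Gamma_n}\}$ gives $\Pr(\iota>H)\le e^{-v}$. Set $M=\lceil e^{H+2v}\rceil$ and fix functions that do at least as well as the average. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Part 1 follows from Lemmas 2 and 8 with $\Delta_n=\delta\Gamma_n/2$, since $\Delta_n^2/r$ is of order $\sqrt{\Gamma_n}$. Part 2 is Lemma 3 with $v=\delta^2\Gamma_n/50$. ∎

*Proof of Corollary 5.* For the RBF kernel put $\beta=\operatorname{arcosh}(1+dl^2/2)\asymp l$ and $\Lambda=\log(nl^d)$. By [19, §4.3.1], the eigenvalues are
$$\lambda_a=\sigma_f^2(1-e^{-\beta})^de^{-\beta|a|},\qquad a\in\mathbb N_0^d,\quad |a|=a_1+\dots+a_d.$$
Thus $n\lambda_a=e^{\Lambda+O(1)-\beta|a|}$. The number of indices with $\beta|a|\le s$ lies between $(s/\beta)^d/d!$ and $(s/\beta+d)^d/d!$. Integration by parts gives
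$$\Gamma_n\sim\frac{\Lambda^{d+1}}{2(d+1)!\,\beta^d}.$$

There are $o(\Gamma_n)$ indices with $\beta|a|\le2\Lambda$, and the others have $n\sum\lambda_a=o(\beta^{-d})$. This proves (A2). For (A1), a ball of radius $C\sqrt\Lambda$ with $C$ large misses at most $ne^{-\Lambda}=l^{-d}$ inputs on average. The ball is covered by $O_\eta(\Lambda^{d/2}l^{-d})$ sets of diameter $\eta$. Both counts are $o(\Gamma_n)$.

For the Matérn kernel, $\lambda_j\sim cj^{-(2\nu+d)/d}$ by [20], so $\Gamma_n\sim c'n^{d/(2\nu+d)}$. The ratio in (A2) is $O(L^{-2\nu/d})$, and the covering numbers in (A1) are bounded by compactness. ∎

## C Random Fourier Features

**Lemma 9.** *Let $q$ be even and $g\sim\mathcal N(0,C)$, with $\|C\|_2\le1/16$ and $\operatorname{Tr}C\le q/16$. Suppose $u$ has the same mixed moments as $g$ up to degree $q$. For independent $\xi\sim\mathcal N(0,I)$, we have $\mathrm{TV}(u+\xi,g+\xi)\le2e^{-q/2}$.*

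*Proof.* Fix a measurable set $E$ and put $F(x)=\Pr(x+\xi\in E)$. Every $q$th derivative of $F$ along a unit vector is bounded by $\mathbb E|\mathrm{He}_q(\xi_1)|\le\sqrt{q!}$, where $\mathrm{He}_q$ is the Hermite polynomial. So $F(x)$ is within $\|x\|^q/\sqrt{q!}$ of its Taylor polynomial of degree $q-1$.

Both that polynomial and $\|x\|^q$ have equal means under $u$ and $g$. Gaussian integration by parts gives
$$\mathbb E\|g\|^{2j}\le\big(\operatorname{Tr}C+(2j-2)\|C\|_2\big)\,\mathbb E\|g\|^{2j-2},$$
so $\mathbb E\|g\|^q\le(q/8)^{q/2}$. Using $q!\ge(q/e)^q$, we obtain $|\mathbb EF(u)-\mathbb EF(g)|\le2(e/8)^{q/2}\le2e^{-q/2}$. ∎

*Proof of Theorem 6.* We use repeatedly that $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\le\|a-a'\|/2$.

**Rounding.** For the analysis, replace each midpoint by an independent uniform point of its subinterval. The frequencies become pairwise independent with the exact spectral law. That law is a scaled normal vector, divided in the Matérn case by the square root of an independent gamma variable. Each of the $L$ levels of $w$ becomes a scaled vector of $q$-wise independent standard normals.

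With probability $1-o(1)$, all $O(DL)$ uniform variables lie in $[n^{-4},1-n^{-4}]$ and all $\|x_i\|\le n$. On this range the quantile functions used, and their derivatives, are polynomially bounded. Taking $b$ to be a large multiple of $\log n$ therefore makes the change in the noiseless output $o(1)$ in norm, at a TV cost of $o(1)$. The same argument covers arithmetic to $O(\log n)$ digits.

**Frequencies.** Let $Z$ have rows $z(x_i)^T$, and put $\hat K=ZZ^T$ and $\hat\gamma=\frac12\log\det(I+\hat K)$. Pairwise independence gives $\mathbb E\|\hat K-K\|_F^2\le2n^2\sigma_f^4/D$. By [21], the TV distance between $\mathcal N(0,I+\hat K)$ and $\mathcal N(0,I+K)$ is at most $\frac32\|\hat K-K\|_F$. Some $D=O(n^2)$ makes its mean at most $\epsilon/4$.

Concavity gives $\mathbb E\hat\gamma\le\mathbb E\gamma_n\le\Gamma_n$. Take $q$ to be the least even integer above $8\Gamma_n/\epsilon$. Then $2\hat\gamma\le q$ except with probability $\epsilon/4$. Condition on inputs and frequencies for which this holds.

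**Weights.** Put $t_s=(16/17)^s$, so that level $s$ has variance $t_s/16=t_{s-1}-t_s$. Adding an independent $\mathcal N(0,t_LI)$ vector to $w$ costs at most $\frac12\sigma_f\sqrt{nt_L}$ in TV. This is $o(1)$ for some $L=O(\log n)$.

Now replace levels $L,L-1,\dots,1$ in turn by fully Gaussian vectors. When level $s$ is replaced, the output already contains an independent Gaussian term of covariance $I+t_s\hat K$. After whitening that term, level $s$ has covariance
$$C_s=\tfrac1{16}t_s\hat K(I+t_s\hat K)^{-1},\qquad\|C_s\|_2\le\tfrac1{16},\qquad\operatorname{Tr}C_s\le\tfrac{2\hat\gamma}{16}\le\tfrac q{16}.$$
By Lemma 9 the replacements cost at most $2Le^{-q/2}$ in total. This is $o(1)$ because $\Gamma_n\ge\frac12\log(1+n\lambda_1)$. The final law is $\mathcal N(0,I+\hat K)$.

The total error is at most $\epsilon/2+o(1)$, and the seed has $(Lq+2d+2)b=O(\Gamma_n\log^2n)$ bits. ∎

## D Reordering the inputs

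Put $a=2\nu+d$. Choose a power of two $N\asymp n^{1/a}$ and divide the unit cube into *cells* of side $h=1/N$. Each cell has expected occupancy $\mu=nh^d\asymp h^{-2\nu}$. Constants may depend on $d$ and the kernel.

### D.1 Proof of the lower bound in Theorem 7

Let $p=\lceil a\rceil$ and let $\Pi$ be the polynomials of degree at most $p$. Put $G(z)=\|z\|^{2\nu}$, multiplied by $\log\|z\|$ if $\nu$ is an integer. The series for the modified Bessel function gives
$$k(z)=F_1(\|z\|^2)+G(z)F_2(\|z\|^2),$$
with $F_1,F_2$ entire and $F_2(0)\ne0$. This has two consequences:

* **(K1)** Uniformly on bounded sets, $h^{-2\nu}k(hz)=F_2(0)G(z)+\pi_h(z)+o(1)$ for some $\pi_h\in\Pi$.
* **(K2)** Derivatives of $k$ of order $p+1$ are $O(\|z\|^{2\nu-p-1})$ for $0<\|z\|\le\sqrt d$.

Rescale each cell to unit size and give each input mass $1/\mu$. Since $\mu$ grows polynomially, Chernoff bounds on each fixed subdivision give events $\mathcal G_n$, with probability tending to one, on which these measures converge weakly to Lebesgue measure uniformly over cells. We work on $\mathcal G_n$ and consider an arbitrary split of the inputs into halves.

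**Step 1: the halves meet in many places.** A *block* is a cube of $2^d$ cells. Call it *mixed* if it contains at least $\mu/4$ inputs from each half.

Let $\mathcal A$ and $\mathcal B$ be the sets of cells with at least $\mu/4$ inputs from the first and second half respectively. Every cell has $(1+o(1))\mu$ inputs. So $\mathcal A\cup\mathcal B$ contains every cell, and each set contains at least a fraction $\frac13-o(1)$ of them.

If $|\mathcal A|\ge\frac78N^d$, then $|\mathcal A\cap\mathcal B|\ge N^d/8$. Otherwise $\mathcal A$ has density in $[\frac14,\frac78]$, and the grid isoperimetric inequality [22] gives $\Omega(N^{d-1})$ adjacent pairs of cells with exactly one in $\mathcal A$. In either case we can select $r=\lceil c_1N^{d-1}\rceil$ distinct mixed blocks.

**Step 2: each mixed block carries correlation.** Rescale a mixed block to $[0,2]^d$, and let $\alpha,\beta$ be the measures of the two halves within it. We claim that, for some fixed $c_2>0$ and all large $n$, there are functions $|u|,|v|\le1$ such that
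$$u\alpha\text{ and }v\beta\text{ annihilate }\Pi,\qquad\Big|\iint G(z-z')u(z)v(z')\,d\alpha(z)\,d\beta(z')\Big|\ge c_2.\tag{6}$$

Suppose not, and take a sequence of blocks along which the best attainable value tends to zero. Pass to weak limits $\alpha_\infty,\beta_\infty$. These sum to Lebesgue measure and each has mass at least $\frac14$.

The operator from $L^2(\beta_\infty)$ to $L^2(\alpha_\infty)$ with kernel $G(z-z')$ has infinite rank. To see this, suppose its rank were less than $j$. Then $\det[G(z_i-z'_{i'})]_{i,i'\le j}$ would vanish on a set of positive Lebesgue measure. This determinant is continuous everywhere, and analytic on the set where all $z_i\ne z'_{i'}$. That set is dense, and connected because $d\ge2$, so the determinant would vanish identically. But translates of $G$ with distinct centres are linearly independent, since each fails to be smooth exactly at its own centre. This is a contradiction.

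As $\Pi$ is finite-dimensional, there are therefore $u\perp\Pi$ in $L^2(\alpha_\infty)$ and $v\perp\Pi$ in $L^2(\beta_\infty)$ for which the double integral is nonzero. By density we may take them continuous.

Now project $u$ and $v$ off $\Pi$ with respect to the measures in the sequence. The Gram matrices of $\Pi$ converge to nonsingular limits, so the corrections tend to zero uniformly. After normalisation, the integrals in (6) stay bounded away from zero. This contradicts the choice of sequence and proves the claim.

**Step 3: the correlations add up.** For each selected block $b$, with $z_i$ denoting the rescaled inputs, define
$$A_b=\frac{1}{h^{\nu}\mu}\sum_{\substack{x_i\in b\\ \text{first half}}}u(z_i)y_i,\qquad B_b=\frac{1}{h^{\nu}\mu}\sum_{\substack{x_i\in b\\ \text{second half}}}v(z_i)y_i.$$
By (K1) and (6), the sign of $v$ can be chosen so that $\operatorname{Cov}(A_b,B_b)\ge c_3>0$.

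For blocks at distance $Rh$ we have
$$|\operatorname{Cov}(A_b,A_{b'})|\le C(1+R)^{-d-1}.$$
For bounded $R$ this follows from (K1), with the noise contributing $O(h^{-2\nu}/\mu)=O(1)$. For large $R$, expand $k$ to degree $p$ in the first input. The polynomial is annihilated, and (K2) bounds the remainder's contribution by $CR^{2\nu-p-1}$.

The row sums are therefore bounded, so $\operatorname{Cov}(A)\preceq C'I$. Likewise $\operatorname{Cov}(B)\preceq C'I$. It follows that the $j$th singular value of $\operatorname{Cov}(A,B)$ is at most $C'\rho_j$, and so
$$c_3r\le\operatorname{Tr}\operatorname{Cov}(A,B)\le C'\sum_{j\le r}\rho_j\le C'C_r.$$
This holds for every split. If $\log M\le c_3r/(2C')$, Lemma 8 gives $\mathrm{TV}\to1$. ∎

### D.2 Proof of the upper bound in Theorem 7

**Step 1: independent local pieces.** We use Bauerschmidt's finite-range decomposition [23]. The Matérn spectral density is proportional to $\langle\omega\rangle^{-a}$, where $\langle\omega\rangle=(\kappa^2+\|\omega\|^2)^{1/2}$ and $\kappa>0$.

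Let $W$ be the Fourier transform of a nonzero, real, even, smooth function supported in $[-1,1]$. A change of variables gives
$$\langle\omega\rangle^{-a}\propto\int_0^\infty t^{a-1}W(t\langle\omega\rangle)^2\,dt.$$
Since $W$ is even, $W(t\langle\omega\rangle)$ extends to an entire function of $\omega$, bounded by $Ce^{t\|\operatorname{Im}\omega\|}$. By the Paley–Wiener theorem, its inverse transform $\psi_t$ is supported in the ball of radius $t$. With $\mathcal W$ denoting white noise, we may write
$$f(x)=c\iint t^{(a-1)/2}\psi_t(x-z)\,\mathcal W(dz,dt).$$

Put $t_s=2^sh$ for $0\le s\le L=\log_2N$. Level $0$ is the part of this integral with $t\le h$, and level $s\ge1$ is the part with $t_{s-1}<t\le t_s$. Split level $s$ into *pieces* according to which interval $[it_s,(i+1)t_s)$ contains $z_1$. The part with $t>1$ forms one further piece.

The pieces are independent, and $O(N)$ of them meet the unit cube. Each piece at level $s$ vanishes outside a slab of width $3t_s$.

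**Step 2: their information gains.** The quantity $\Gamma_n$ is monotone in the covariance operator. By Fischer's determinant inequality it is also subadditive over a partition of the domain. So the gain of a piece at level $s$ is at most $3t_s^{-(d-1)}$ times the gain of the whole level restricted to one cube of side $t_s$.

Let $k_s$ be the covariance of level $s$. The rapid decay of $W$ gives
$$k_0(0)\le Ch^{2\nu},\qquad|\partial^jk_s|\le C_jt_s^{2\nu-|j|}\quad(s\ge1)$$
for every multi-index $j$. At level $0$ the gain per cube is thus at most $\frac12nh^dk_0(0)=O(1)$.

For $s\ge1$ the rescaled kernels $t_s^{-2\nu}k_s(t_s\,\cdot)$ have derivatives of each order bounded uniformly in $s$. Piecewise Taylor approximation shows that their eigenvalues on the unit cube decay faster than any power, uniformly in $s$. In particular, the $i$th eigenvalue of $k_s$ on a cube of side $t_s$ is at most $Ct_s^ai^{-2a}$. The gain per cube is then at most
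$$\tfrac12\sum_i\log(1+Cnt_s^ai^{-2a})\le C'(nt_s^a)^{1/(2a)}=O(2^{s/2}).$$

A piece at level $s$ therefore has gain $O(N^{d-1}2^{-s(d-3/2)})$. The piece with $t>1$ has a fixed smooth kernel, because $\kappa>0$. The same calculation bounds its gain by $O(\sqrt N)$.

**Step 3: the sweep.** Apply Lemma 3 with $v=\log n$ to each piece, replacing the pieces one at a time. Adding the other independent pieces cannot increase TV, and neither can reordering. The total error is $O(N/n)\to0$.

Visit the $N$ slabs of width $h$ in order. On entering a slab, draw its number of inputs from the appropriate conditional binomial law, and then emit that many uniform inputs in it. Draw the table index of a piece when the sweep enters its support, and discard it when the sweep leaves.

At most three pieces per level are active at once, and the counters take $O(\log n)$ memory. Since $d\ge2$, the total memory is
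$$O\Big(\sqrt N+\sum_{s=0}^L\big(N^{d-1}2^{-s(d-3/2)}+\log n\big)\Big)=O(N^{d-1}).\qquad∎$$

## E Summary of bounds

| Method | RBF, Gaussian inputs | Matérn-$\nu$, uniform inputs |
|---|---|---|
| RFF, as tabulated in [1] (numbers) | $O(n)$ | $O(n)$ |
| CIQ, as tabulated in [1] (numbers) | $O(n\log n)$ | $O(n\log n)$ |
| Algorithm 1 (bits) | $O(\log^{d+3}n)$ | $O(n^{d/(2\nu+d)}\log^2n)$ |
| Optimal sampler (nats) | $\sim\Gamma_n=\Theta(\log^{d+1}n)$ | $\sim\Gamma_n=\Theta(n^{d/(2\nu+d)})$ |
| Optimal sampler and ordering, $d\ge2$ (nats) | not determined | $\Theta(n^{(d-1)/(2\nu+d)})$ |

*Table 1: Memory for fixed hyperparameters and fixed TV error.*

## F Further work

Algorithm 1 saves memory but is no faster than the RFF sampler of [1]. We do not know whether a polynomial-time sampler can attain $(1+o(1))\Gamma_n$. The best ordering for the RBF kernel is also open. Finally, Theorem 7 assumes that the ordering does not depend on the responses and is visible to the test. If only the unordered dataset is released, less memory may suffice.
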